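\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[round]{natbib}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\norm}[1]{\lVert #1\rVert}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}{Example}

\begin{document}

\title{A Short Proof That the Lasso Splits the Vote}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Theorem 1 of \citet{FB} concerns the lasso with two nearly identical proxies for a latent signal and one directly observed feature. It asserts that, with probability nearly $1/2$, a given proxy enters the path first and the observed feature enters second. We show that this is false as printed: near the left end of the stated range of signal strengths, the probability tends to $1/4$.

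Only the order of entry is at fault. We prove that the asserted pair is selected with probability nearly $1/2$ on the whole range, and that it enters in the asserted order under a margin condition weaker than the one the original argument relies on. The proof takes little more than a page, drops a sample size assumption, and gives a smaller, explicit error term. Its main step is a bound on a one-dimensional Gaussian density. Separately, we compute the probability of the asserted order on the whole range, which establishes the printed bound wherever it is true.
\end{abstract}

\section{Introduction}

\textit{Vote splitting} occurs when several features carry the same signal and a selection method picks a different one from sample to sample. It is a difficulty for \textit{stability selection} \citep{MB}, which keeps the features that a base method such as the lasso \citep{T96} picks most often on subsamples. An important signal can be lost because none of its representatives is picked often enough \citep{SS}.

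\citet{FB} make this precise in a model with three features. Let $Z, X_3, \epsilon, \zeta_1, \zeta_2 \in \mathbb{R}^n$ be independent vectors with i.i.d.\ centered Gaussian entries of variances $1, 1, \sigma^2, s, s$, respectively. We observe $X_3$ together with
\begin{equation}\label{model}
X_1 = Z + \zeta_1, \qquad X_2 = Z + \zeta_2, \qquad y = \beta Z + X_3 + \epsilon, \qquad \text{where } s := \frac{10}{\sqrt{n\log n}}.
\end{equation}
(They write $\beta_Z$, $\sigma_\epsilon^2$ and $\sigma_\zeta^2(n)$ for $\beta$, $\sigma^2$ and $s$.) Let $v := \beta^2 + 1 + \sigma^2$ be the variance of an entry of $y$, and let $p_{jk}$ be the probability that $X_j$ enters the lasso path first and $X_k$ second. Their Theorem 1 says that, for a constant $c_2$ and all $n$ satisfying certain sample size conditions, the interval
\[
I(n) := \left(1 + 10 s,\ 1 + \frac{19}{10}\sqrt{\frac{2+\sigma^2}{c_2}}\,\frac{(\log n)^{3/4}}{n^{1/2}}\right)
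\]
is a nonempty subset of $(1,2)$, and that every $\beta \in I(n)$ satisfies
\begin{equation}\label{printed}
p_{13} \geq \frac12 - c_3\, v^{7/2}\,\frac{(\log n)^{3/2}}{n^{1/4}},
\end{equation}
where $c_3$ does not depend on $n$, $\beta$ or $\sigma$. Our aim is a simpler proof of this theorem. First, however, the statement needs a correction.

\begin{example}\label{ex}
Take $\sigma = 1$ and $\beta = 1 + 11s$. All hypotheses of the theorem hold for large $n$, and the right side of \eqref{printed} tends to $1/2$. But $\beta - 1 = o(n^{-1/2})$, so the advantage of the proxies over $X_3$ is smaller than the sampling noise, and $X_3$ often enters first. Proposition \ref{prop} shows that $p_{13} \to 1/4$. Appendix \ref{app.ex} gives an independent, one-paragraph proof that \eqref{printed} fails here.
\end{example}

The closest earlier work is the argument of \citet{FB} itself; we know of no other proof and no earlier correction. We keep three of its ideas: the symmetry between the proxies, a comparison of the optimality conditions at the second knot (which goes back to \citealp{EHJT}, and \citealp{T13}), and the observation that the gap between the proxies' correlations with $y$ must not be too small. \citeauthor{FB} treat this gap as a nonlinear function of five sample moments and apply a Berry--Esseen theorem for the delta method \citep{PM}. With the accompanying Hessian, moment and correlation estimates, their argument uses sixteen lemmas and a proposition. We use instead that the gap, without the normalization by $\norm{y}$, is exactly Gaussian given $Z$ and the proxies. No normal approximation is then needed.

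Conditioning on the features so that selection events become linear in $y$ is a familiar device in post-selection inference \citep{TTLT}. The order of entry has also been studied by \citet{Su}, who locates the first false selection, and by \citet{GN}, who prove consistency of the order in least angle regression when the population path has no ties. In \eqref{model} the two proxies are tied by construction.

Our contributions are as follows.
\begin{itemize}
\item In Section \ref{sec.pair} we state the corrected theorem (Theorem \ref{thm}), whose proof is in Appendix \ref{app.main}. It yields vote splitting on all of $I(n)$ (Corollary \ref{cor}).
\item In Section \ref{sec.order} we determine $p_{13}$ on all of $I(n)$ (Proposition \ref{prop}) and locate the error in the original argument (Remark \ref{rem}).
\end{itemize}
Section \ref{sec.path} collects the facts about the lasso that we use.

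\section{The Lasso Path}\label{sec.path}

Write $\norm{\cdot}$ for the Euclidean norm, and set
\[
u_j := X_j/\norm{X_j}, \qquad U := (u_1, u_2, u_3), \qquad a_j := u_j^\top y, \qquad r_{jk} := u_j^\top u_k .
\]
As in \citet{FB}, the lasso estimate $\hat b(\lambda)$ minimizes $\frac{1}{2n}\norm{y - Ub}^2 + \lambda \sum_j |b_j|$ over $b \in \mathbb{R}^3$. Almost surely $U$ has full rank, so $\hat b(\lambda)$ is unique and continuous in $\lambda \geq 0$. It satisfies the Karush--Kuhn--Tucker conditions
\begin{equation}\label{kkt}
\big|u_j^\top(y - U\hat b)\big| \leq n\lambda \ \text{ for all } j, \qquad u_j^\top(y - U\hat b) = n\lambda \operatorname{sgn}(\hat b_j) \ \text{ if } \hat b_j \neq 0 .
\end{equation}
Feature $j$ \textit{enters} at $\lambda_j := \sup\{\lambda : \hat b_j(\lambda) \neq 0\}$, and features with larger $\lambda_j$ enter earlier. By continuity, at $\lambda = \lambda_j$ we have $\hat b_j = 0$, and the inequality for $j$ in \eqref{kkt} is an equality. In particular, the first feature to enter maximizes $|a_j|$. Ties have probability zero; Appendix \ref{app.ties} contains the routine verification.

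Exchanging $X_1$ and $X_2$ preserves the model, so $p_{12} = p_{21}$, $p_{13} = p_{23}$ and $p_{31} = p_{32}$. Hence
\begin{equation}\label{sym}
p_{12} + p_{13} + p_{31} = \tfrac12 .
\end{equation}

\section{Theory}

By \eqref{sym}, there are two ways for $p_{13}$ to fall short of $1/2$.
\begin{enumerate}
\item Both proxies may enter before $X_3$. This is unlikely throughout $I(n)$ (Theorem \ref{thm}).
\item The feature $X_3$ may enter first. This is unlikely on most of $I(n)$ (Theorem \ref{thm}), but not on all of it (Proposition \ref{prop}).
\end{enumerate}

\subsection{The Lasso Pairs One Proxy With the Observed Feature}\label{sec.pair}

Define the signal strength of a standardized proxy, its margin over $X_3$, and an error term by
\[
\gamma := \frac{\beta}{\sqrt{1+s}}, \qquad \Delta := \sqrt n\,(\gamma - 1), \qquad \eta_n := \frac{12}{\sqrt{c_2}}\,\frac{(\log n)^{1/2}}{n^{1/4}} .
\]

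\begin{theorem}\label{thm}
In the model \eqref{model}, fix any $c_2 \in \big(0, \frac{e-1}{8e^2}\big)$, and suppose that $n \geq 100$ and
\begin{equation}\label{size}
\frac{n}{(\log n)^{3/2}} > 3.61\cdot\frac{5+\sigma^2}{c_2}.
\end{equation}
Then
\begin{enumerate}[(i)]
\item $I(n)$ is a nonempty subset of $(1,2)$;
\item for every $\beta \in I(n)$, the first two features to enter are $X_1$ and $X_3$ with probability
\[
p_{13} + p_{31} \geq \tfrac12 - \eta_n;
\]
\item for every $\beta \in I(n)$ with $\Delta \geq 3\sqrt{v\log n}$, they are $X_1$ followed by $X_3$ with probability
\[
p_{13} \geq \tfrac12 - \eta_n .
\]
\end{enumerate}
\end{theorem}

\begin{proof}
See Appendix \ref{app.main}.
\end{proof}

Condition \eqref{size} is Equation (12) of \citet{FB}. Their other sample size condition, Equation (11), is not needed. Statement (iii) implies \eqref{printed} with $c_3 = 12/\sqrt{c_2}$ and a factor $v^{7/2}\log n$ to spare. (Their $c_3$ also depends on $c_2$.) Since $\gamma \geq \beta(1 - s/2) \geq \beta - s$, it applies to every $\beta \in I(n)$ at distance at least $3\sqrt{(5+\sigma^2)(\log n)/n}$ from the left endpoint. This leaves out a fraction $O((\log n)^{-1/4})$ of the interval.

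The consequence for stability selection \citep[Corollary 2]{FB} does not depend on the order of entry, so it requires no margin.

\begin{corollary}\label{cor}
Suppose stability selection is run on subsamples of size $n$ that follow \eqref{model}, under the assumptions of Theorem \ref{thm} and with $\beta \in I(n)$. Let $\hat\Pi(j)$ be the proportion of subsamples on which $X_j$ is one of the first two features to enter. Then
\[
\E\,\hat\Pi(1) = \E\,\hat\Pi(2) \leq \tfrac12 + \eta_n, \qquad \E\,\hat\Pi(3) \geq 1 - 2\eta_n .
\]
\end{corollary}

\begin{proof}
By \eqref{sym}, these expectations equal $\frac12 + p_{12}$ and $1 - 2p_{12}$, and Theorem \ref{thm}(ii) says that $p_{12} \leq \eta_n$.
\end{proof}

\subsection{The Order of Entry Depends on the Margin}\label{sec.order}

The next result settles the part of $I(n)$ that Statement (iii) leaves out. It is not used to prove Theorem \ref{thm}. Let $\Phi$ and $\phi$ be the standard Gaussian distribution function and density.

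\begin{proposition}\label{prop}
There is an absolute constant $C$ such that, under the assumptions of Theorem \ref{thm}, every $\beta \in I(n)$ satisfies
\[
\left| p_{13} - \frac12\,\Phi\!\left(\frac{\Delta}{\sqrt{1+2\sigma^2}}\right) \right| \leq C\eta_n .
\]
\end{proposition}

\begin{proof}
See Appendix \ref{app.prop}.
\end{proof}

Thus, for fixed $c_2$, the bound \eqref{printed} holds with a single constant $c_3$ on a set of admissible triples $(n, \beta, \sigma)$ if and only if
\[
\Phi\big({-\Delta}/\sqrt{1+2\sigma^2}\big) = O\big(v^{7/2}(\log n)^{3/2}n^{-1/4}\big)
\]
on that set. For fixed $\sigma$ and large $n$, this forces $\Delta$ to be at least of order $\sqrt{\log n}$. The margin in Statement (iii) is therefore necessary up to a constant factor. In Example \ref{ex} we have $0 < \Delta \leq 110/\sqrt{\log n}$, so $p_{13} \to 1/4$.

\begin{remark}\label{rem}
The argument of \citet{FB} also uses a margin. Their inequality $\rho_{1y}(n) - \rho_{3y} \geq 2\delta(n)$ reads $\Delta \geq v\sqrt{(\log n)/c_2}$ in our notation, which is stronger than the condition in Statement (iii). They deduce it from $\beta \in I(n)$ through a lemma in their Appendix D, which claims that
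\[
\frac{5}{\sqrt{n\log n}} + h\sqrt{\frac{\log n}{n}} + \frac{5h}{n} < \frac{100}{\sqrt{n\log n}}, \qquad h := 5\sqrt{\frac{v(3+\sigma^2)}{c_2}} .
\]
This would imply $h\log n < 100$, whereas $h > 70$ and $\log n > 4$. The proof of that lemma replaces $\sqrt{n\log n}$ by the smaller number $\sqrt{100\log 100}$ in an upper bound.
\end{remark}

\section{Conclusion}

When two normalized proxies are at distance $D$, their inner products with $y$ differ by a conditionally Gaussian amount of scale $D$. For both to enter before $X_3$, that difference must be of order $D^2$, up to logarithmic factors. This mismatch accounts for vote splitting and for the rate $n^{-1/4}$. Whether the chosen proxy also precedes $X_3$ is a separate question, decided by the margin $\Delta$.

\appendix

\section{Proof of Theorem \ref{thm}}\label{app.main}

The only property of $c_2$ that we use is $1/c_2 > 34$. We also use Gaussian concentration and the Gaussian Poincar\'e inequality \citep[Theorems 5.6 and 3.20]{BLM}: if $f$ is an $L$-Lipschitz function of a standard Gaussian vector, then
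\begin{equation}\label{conc}
\PP(|f - \E f| > z) \leq 2e^{-z^2/(2L^2)} \ \text{ for } z > 0, \qquad \Var(f) \leq L^2 .
\end{equation}

\subsection{Proof of Statement (i)}

Subtract $1$ from both endpoints of $I(n)$ and multiply by $\sqrt{n\log n}$. The left endpoint becomes $100$, and the right one becomes at least $1.9\sqrt{68}\,(\log 100)^{5/4} > 104$. So $I(n)$ is nonempty. Its left endpoint exceeds $1$, and by \eqref{size} its right endpoint is less than $1 + \sqrt{(2+\sigma^2)/(5+\sigma^2)} < 2$. \qed

\subsection{Proof of Statement (ii)}\label{app.ii}

By \eqref{sym}, we must show that $p_{12} \leq \eta_n$. Since $1 + 10s < \beta < 2$, we have $1 < \gamma < 2$ and $v < 5 + \sigma^2$. Put $x := \sqrt{v\log n}$ and $m := \E\norm{Z}$. Then $\sqrt{n-1} \leq m \leq \sqrt n$ by \eqref{conc}, and $\sqrt n > 11x$ by \eqref{size}, so $m > 10x$.

\paragraph{Step 1: a typical event.}
Let $\gamma_1 = \gamma_2 = \gamma$ and $\gamma_3 = 1$. Let $V_j$ be $X_j$ divided by the standard deviation of its entries. Gaussian regression gives $y = \gamma_j V_j + \sqrt{v - \gamma_j^2}\,G_j$, where $V_j$ and $G_j$ are independent standard Gaussian vectors. Hence
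\[
a_j = \gamma_j\norm{V_j} + \sqrt{v - \gamma_j^2}\; u_j^\top G_j .
\]
This has mean $\gamma_j m$ and is a $\sqrt v$-Lipschitz function of the standard Gaussian vector $(V_j, u_j^\top G_j) \in \mathbb{R}^{n+1}$. Also $\E r_{13}^2 = 1/n$, because $u_1$ and $u_3$ are independent and uniform on the sphere. By \eqref{conc} and Chebyshev's inequality, the event
\[
\mathcal F := \big\{ |a_j - \gamma_j m| \leq x \text{ for } j = 1,2,3 \big\} \cap \big\{ r_{13} \leq \tfrac14 \big\}
\]
satisfies $\PP(\mathcal F^c) \leq 6/\sqrt n + 16/n \leq 8/\sqrt n$. On $\mathcal F$ every $a_j$ is positive.

\paragraph{Step 2: the second knot.}
Suppose that $\mathcal F$ holds, $X_1$ enters first, and $X_2$ enters second. When $X_2$ enters, $\hat b = (t, 0, 0)$ with $n\lambda < a_1$. So \eqref{kkt} gives $t > 0$ and
\[
a_3 - t r_{13} \ \leq\ a_1 - t \ =\ |a_2 - t r_{12}| .
\]
The inequality yields $t \leq \frac43(a_1 - a_3) \leq \frac43[(\gamma - 1)m + 2x]$. Therefore $a_2 - t \geq \frac13[(4-\gamma)m - 11x] > 0$, and we may drop the absolute value. With $D := \norm{u_1 - u_2}$, the equality becomes $a_1 - a_2 = t(1 - r_{12}) = tD^2/2$. Since $(\gamma - 1)m \leq \Delta$, it follows that
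\begin{equation}\label{window}
0 \ <\ \frac{(u_1 - u_2)^\top y}{D} \ \leq\ \frac23(\Delta + 2x)\,D .
\end{equation}

\paragraph{Step 3: a Gaussian density bound.}
We bound the probability of \eqref{window} on the whole sample space. Given $(Z, X_1, X_2)$, the number $D$ is fixed and the middle term of \eqref{window} is Gaussian with variance $1 + \sigma^2$. Its density is less than $1/(2\sqrt{1+\sigma^2})$, so
\[
p_{12} \leq \PP(\mathcal F^c) + \frac{\Delta + 2x}{3\sqrt{1+\sigma^2}}\;\E D .
\]
The triangle inequality gives $D \leq 2\norm{X_1 - X_2}/\norm{X_1}$. By Cauchy--Schwarz,
\[
\E D \leq 2\sqrt{\E\norm{X_1 - X_2}^2\;\E\norm{X_1}^{-2}} = 2\sqrt{\frac{2ns}{(1+s)(n-2)}} \leq 3\sqrt s = \frac{3\sqrt{10}}{(n\log n)^{1/4}} .
\]
Finally, $\Delta/\sqrt{1+\sigma^2} \leq 1.9\sqrt{2/c_2}\,(\log n)^{3/4}$ because $\beta \in I(n)$, and $2x/\sqrt{1+\sigma^2} \leq \sqrt{20\log n}$. Adding $4/\sqrt n$ for later use, we obtain
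\begin{equation}\label{final}
p_{12} + \frac{4}{\sqrt n}
\leq \frac{12}{\sqrt n} + \left(\frac{8.5}{\sqrt{c_2}} + 14.2\right)\frac{\sqrt{\log n}}{n^{1/4}}
\leq \left(\frac{8.5}{\sqrt{c_2}} + 18\right)\frac{\sqrt{\log n}}{n^{1/4}}
\leq \eta_n ,
\end{equation}
where we used $n \geq 100$ and $1/c_2 > 34$. \qed

\subsection{Proof of Statement (iii)}

If $\Delta \geq 3x$, then $(\gamma - 1)m \geq 0.99\Delta > 2x$. So on $\mathcal F$ we have $a_1 > a_3 > 0$, and $X_3$ does not enter first. Thus $2p_{31} \leq \PP(\mathcal F^c) \leq 8/\sqrt n$, and \eqref{sym} and \eqref{final} give $p_{13} \geq \frac12 - \eta_n$. \qed

\section{A Supporting Result for Theorem \ref{thm}}\label{app.ties}

\begin{lemma}
Almost surely $\lambda_1$, $\lambda_2$ and $\lambda_3$ are positive and distinct.
\end{lemma}

\begin{proof}
Given the three features, $y$ is a nondegenerate Gaussian vector (even if $\sigma = 0$, since the proxies do not determine $Z$). So $a = U^\top y$ has a conditional density on $\mathbb{R}^3$. Almost surely, then, $\hat b(0) = (U^\top U)^{-1}a$ has no zero coordinate, and every $\lambda_j$ is positive.

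Suppose $\lambda_j = \lambda_k = \lambda$ with $j \neq k$. Let $\ell$ be the remaining index and put $t := \hat b_\ell(\lambda)$. If $t = 0$, then $|a_j| = |a_k|$. Otherwise \eqref{kkt} gives $a = t\,U^\top u_\ell + n\lambda z$ for some $z \in \{-1,1\}^3$. In both cases $a$ lies in a finite union of planes determined by the features, an event of probability zero.
\end{proof}

\section{Other Results}

We keep the notation of Appendix \ref{app.ii}. Both arguments below use the regression of $y$ on $X_1$ and $X_3$:
\begin{equation}\label{reg}
y = \gamma V_1 + X_3 + \tau G, \qquad \tau^2 := v - \gamma^2 - 1 = \sigma^2 + s\gamma^2,
\end{equation}
where $V_1$, $X_3$ and $G$ are independent standard Gaussian vectors.

\subsection{Direct Proof That \eqref{printed} Fails in Example \ref{ex}}\label{app.ex}

If $y$ is replaced by $y' := V_1 + X_3 + \tau G$, the event $\{|a_1| < |a_3|\}$ has probability $1/2$ by symmetry. Given $(V_1, X_3)$, the vectors $y$ and $y'$ are Gaussian with covariance $\tau^2 I_n$, and their means are $(\gamma - 1)\norm{V_1}$ apart. The total variation distance between their conditional laws is therefore at most $(\gamma - 1)\norm{V_1}/\tau$. In Example \ref{ex} we have $\tau \geq 1$, so this has expectation at most $\Delta \to 0$. Hence $\PP(|a_1| < |a_3|) \to 1/2$. Given $(Z, X_3, \epsilon)$, the value $a_3$ is fixed and $a_1, a_2$ are i.i.d., so Jensen's inequality gives
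\[
2p_{31} = \PP\big(|a_1| < |a_3|,\ |a_2| < |a_3|\big) \geq \PP\big(|a_1| < |a_3|\big)^2 \to \tfrac14 .
\]
By \eqref{sym}, $\limsup p_{13} \leq 3/8$, which contradicts \eqref{printed}. \qed

\subsection{Proof of Proposition \ref{prop}}\label{app.prop}

Here $C$ denotes an absolute constant that may change from line to line. Put $\kappa := \sqrt{1+2\sigma^2}$ and $r := r_{13}$. For $\beta \in I(n)$, each of $n^{-1/2}$, $s$, $(\gamma - 1)/\kappa$ and $\sqrt{s\log n}$ is at most $\eta_n$.

Let $d$ be the supremum distance between distribution functions. It is invariant under a common nonconstant affine map and subadditive over independent sums. For two Gaussian laws with the same mean and variance ratio $\theta$, it is at most $C|\theta - 1|$. The classical Berry--Esseen theorem \citep[Section XVI.5]{Feller} states that a standardized sum of $n$ i.i.d.\ variables with standardized third absolute moment $\rho$ is within $3\rho/\sqrt n$ of $\mathcal N(0,1)$ in this distance.

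\paragraph{Step 1: the law of $a_1 - a_3$.}
By \eqref{reg},
\[
T := \frac{a_1 - a_3}{1 - r} = \gamma\norm{V_1} - \norm{X_3} + \tau\sqrt{\frac{2}{1-r}}\; g ,
\]
where $g := (u_1 - u_3)^\top G/\norm{u_1 - u_3}$ is standard Gaussian, and $\norm{V_1}$, $\norm{X_3}$, $r$ and $g$ are independent. For $z \geq -\sqrt n$, the Berry--Esseen theorem applied to $\norm{V_1}^2$ shows that $\PP(\norm{V_1} \leq \sqrt n + z)$ is within $C/\sqrt n$ of $\Phi(\sqrt2 z + z^2/\sqrt{2n})$. By the mean value theorem, the latter is within $z^2\phi(z/\sqrt2)/\sqrt{2n} \leq C/\sqrt n$ of $\Phi(\sqrt2 z)$. For $z < -\sqrt n$ the probability is zero and $\Phi(\sqrt2 z) \leq e^{-n}$. So $\norm{V_1}$ and $\norm{X_3}$ are each within $C/\sqrt n$ of $\mathcal N(\sqrt n, \frac12)$ in the distance $d$.

Given $r$, the law of $T$ is therefore within $C/\sqrt n$ of $\mathcal N(\Delta, \kappa_r^2)$, where
\[
\kappa_r^2 := \frac{1+\gamma^2}{2} + \frac{2\tau^2}{1-r} = \kappa^2 + \frac{\gamma^2 - 1}{2} + \frac{2\sigma^2 r + 2s\gamma^2}{1-r} .
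\]
If $r \leq 1/4$, then $|\kappa_r^2/\kappa^2 - 1| \leq C(\eta_n + |r|)$. Since $\E|r| \leq n^{-1/2}$ and $\PP(r > 1/4) \leq 16/n$, averaging over $r$ gives
\begin{equation}\label{clt}
d\big(T, \mathcal N(\Delta, \kappa^2)\big) \leq C\eta_n .
\end{equation}

\paragraph{Step 2: $a_2$ is close to $a_1$.}
The residual $y - \frac{\beta}{2+s}(X_1 + X_2)$ is independent of $(X_1, X_2)$ and has i.i.d.\ centered Gaussian entries of variance at most $v$. Moreover $(u_1 - u_2)^\top(X_1 + X_2) = \frac12 D^2(\norm{X_1} - \norm{X_2})$. As $D \leq 2$ and $\beta < 2$,
\[
|a_1 - a_2| \leq D\,\Big( \big|\norm{X_1} - \norm{X_2}\big| + \sqrt v\,|g'| \Big)
\]
for a standard Gaussian variable $g'$. By \eqref{conc}, there is an event $\mathcal G$ of probability at least $1 - 8/\sqrt n$ on which $|g'| \leq \sqrt{\log n}$ and each of
\[
\norm{X_1}/\sqrt{1+s}, \qquad \norm{X_2}/\sqrt{1+s}, \qquad \norm{X_1 - X_2}/\sqrt{2s}
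\]
is within $\sqrt{\log n} < m/10$ of $m$. On $\mathcal G$ we have $D \leq C\sqrt s$, and so $|a_1 - a_2| \leq C\sqrt{sv\log n}$. Since $v \leq 5\kappa^2$, this is at most $w := C_0\kappa\eta_n$ for an absolute constant $C_0$.

\paragraph{Step 3: the first feature to enter.}
On $\mathcal F \cap \mathcal G$, the feature $X_3$ enters first exactly when $a_3 > \max(a_1, a_2)$. This implies $T \leq 0$, and it is implied by $T \leq -2w$, because $1 - r \geq 3/4$. By \eqref{clt}, both of these events have probability within $C\eta_n$ of $\Phi(-\Delta/\kappa)$. Hence $|2p_{31} - \Phi(-\Delta/\kappa)| \leq C\eta_n$. The proposition now follows from \eqref{sym} and $p_{12} \leq \eta_n$. \qed

\end{document}
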